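\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{{\mathbb R}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\begin{frontmatter}

\title{The peripheral spectrum of three-step and multi-step alternating iterations for regular splittings of singular $M$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shekhar and Sharma studied the three-step alternating scheme for regular splittings $A=K-L=U-V=X-Y$ of a singular $M$-matrix under two hypotheses: $K+X-A+YU^{-1}L$ is nonsingular, and the iteration matrix has a positive diagonal. We determine what can happen without them. For $m$ regular splittings of an irreducible singular $M$-matrix, the eigenvalues of modulus one of the iteration matrix are, with multiplicities, the roots of $(\lambda^d-1)^k$ for some $d\geq1$ and $1\leq k\leq 2m-1$. Every such pair $(d,k)$ occurs. In particular, $K+X-A+YU^{-1}L$ then has nullity at most four, whatever its order, and this is sharp. The classification extends to $M$-matrices with property $c$. If $A$ is irreducible and has a symmetric zero pattern, neither hypothesis is needed: any regular splittings that are not all equal give a scheme that converges to a solution of every consistent system. The same holds for every schedule of finitely many regular splittings of such a matrix that is not eventually constant.
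\end{abstract}
\end{frontmatter}

\section{Introduction}
The stationary vector of a Markov chain and the solution of a discrete Neumann problem are both obtained from a consistent system
\begin{equation}\label{e1}
Ax=b
\end{equation}
in which $A\in\R^{n\times n}$ is a singular $M$-matrix. A splitting $A=M-N$, with $M$ nonsingular, is called {\it regular} if $M^{-1}\geq0$ and $N\geq0$. It is an {\it $M$-splitting} if, in addition, $M$ is an $M$-matrix. Benzi and Szyld \cite{BS} analysed the iteration that uses two splittings in turn. Nandi {\it et al.} \cite{NSM} used three splittings $A=K-L=U-V=X-Y$, which gives the three-step alternating scheme
\begin{equation}\label{three}
x^{j+1}=X^{-1}YU^{-1}VK^{-1}Lx^{j}+X^{-1}(YU^{-1}VK^{-1}+YU^{-1}+I)b .
\end{equation}
More generally, let $A=M_i-N_i$ and $T_i=M_i^{-1}N_i$ for $1\leq i\leq m$. Applying these splittings in the order $m,\dots,1$ gives the $m$-step scheme
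\begin{equation}\label{mstep}
x^{j+1}=\cH x^j+Gb,\qquad \cH=T_1T_2\cdots T_m,\qquad G=\sum_{i=1}^mT_1\cdots T_{i-1}M_i^{-1}.
\end{equation}
Here $I-\cH=GA$. For \eqref{three} we have $G=X^{-1}WK^{-1}$, where
$$W=K+X-A+YU^{-1}L.$$

When $A$ is singular, two things can go wrong even if the iterates are bounded. They may oscillate, because $\cH$ has an eigenvalue other than $1$ on the unit circle. They may also converge to a vector that does not solve \eqref{e1}, because the null space of $I-\cH$ is larger than that of $A$. The second failure is impossible for a single splitting. The literature on alternating schemes excludes both by hypothesis. In the singular two-step case, Benzi and Szyld \cite{BS} required $M_1+M_2-A$ to be nonsingular. For regular splittings of an $M$-matrix with property $c$, Shekhar and Sharma \cite[Section 4.1]{SS} assumed that $W$ is nonsingular. They also assumed that $\cH$ has a positive diagonal or, following \cite{MMP}, replaced $\cH$ by $\delta\cH+(1-\delta)I$.

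This raises a question that does not seem to have been considered. {\it How singular can $W$ be, and which eigenvalues of modulus one can $\cH$ have?} For $m=1$ the subject is classical. Neumann and Plemmons \cite{NP} related the eigenvalue $1$ to property $c$, Rose \cite{Rose} gave graph conditions for semiconvergence, and Schneider \cite{Sch} expressed the period of the iteration matrix of an $M$-splitting through the cycles of the graph of $A$. Sufficient conditions are also known for the products that arise in Schwarz methods \cite{MS,Bor}. These results do not describe a general product \eqref{mstep}, which need not be the iteration matrix of any splitting of $A$.

This article has two main results. The first answers the question. If $A$ is an irreducible singular $M$-matrix and the splittings are regular, then the eigenvalues of $\cH$ of modulus one are the roots of
$$(\lambda^d-1)^k,\qquad d\geq1,\quad 1\leq k\leq 2m-1,$$
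and there is no other restriction (Theorems \ref{main} and \ref{sharp}). Thus $\cH$ can have several recurrent classes, but their number is bounded independently of $n$ and they all have the same period. The second result concerns such a matrix $A$ with a symmetric zero pattern, as for an irreducible reversible chain or the Laplacian of a connected graph. Then neither failure occurs, unless all $m$ splittings are equal to one splitting of an explicit form (Theorem \ref{sym}). In contrast with the theory of $P$-regular splittings \cite{Kel,BS}, no symmetry of the entries and no definiteness condition is needed.

Section \ref{sec2} fixes notation and recalls the results that we use. Section \ref{sec3} classifies the eigenvalues of modulus one, first for irreducible matrices and then for matrices with property $c$. Section \ref{sec4} treats symmetric zero patterns and gives stronger conclusions for $M$-splittings.

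\section{Preliminaries}\label{sec2}
Inequalities between matrices are entrywise. We write $A(u,v)$ for an entry of $A$, $A_{EF}$ for the block with rows in $E$ and columns in $F$, $\cN(A)$ for the null space and $\rho(A)$ for the spectral radius. The unit vectors are $e_u$, the vector of ones is $e$, and the indicator vector of a set $F$ is $e_F$. The graph of $A$ has an arc $u\to v$ when $u\neq v$ and $A(u,v)\neq0$. A {\it walk} is a directed walk in this graph, possibly of length zero. The strongly connected components are the {\it classes} of $A$, and a class $J$ is {\it singular} if $A_{JJ}$ is singular. The $1\times1$ zero matrix counts as irreducible.

A matrix is {\it semiconvergent} if its powers have a limit. An {\it $M$-matrix} is a matrix $sI-B$ with $B\geq0$, $s>0$ and $s\geq\rho(B)$. It has {\it property $c$} if $B/s$ is semiconvergent for some such representation. By the Neumann series, the inverse of a nonsingular $M$-matrix is nonnegative, and its $(u,v)$ entry is positive exactly when there is a walk from $u$ to $v$.

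The {\it peripheral polynomial} of $\cH$ is
$$\chi_{\cH}(\lambda)=\prod_{|\mu|=1}(\lambda-\mu),$$
where $\mu$ runs over the eigenvalues of $\cH$ with their algebraic multiplicities. We need the following three standard results.

\begin{theorem}\label{irr}\textnormal{(\cite[Chapter 6]{BP})}\\
Let $A$ be an irreducible singular $M$-matrix. Then $\cN(A)$ and $\cN(A^\top)$ are each spanned by a positive vector, and every proper principal submatrix of $A$ is a nonsingular $M$-matrix.
\end{theorem}

\begin{theorem}\label{propc}\textnormal{(\cite[Chapter 6]{BP}, \cite{Roth})}\\
Let $A$ be an $M$-matrix with property $c$. Then no walk leads from one singular class to another, and the number of singular classes is $\dim\cN(A)$.
\end{theorem}

A nonnegative matrix $H$ is {\it stochastic} if $He=e$. Its {\it recurrent classes} are the classes that no arc leaves. The {\it period} $d_\alpha$ of a recurrent class $\alpha$ is the greatest common divisor of the $\ell\geq1$ with $H^\ell(u,u)>0$, for any vertex $u$ of $\alpha$.

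\begin{theorem}\label{stoch}\textnormal{(\cite[Chapters 2 and 8]{BP})}\\
Let $H$ be stochastic. Its eigenvalues of modulus one are semisimple, and $\chi_H=\prod_\alpha(\lambda^{d_\alpha}-1)$. Each recurrent class $\alpha$ is partitioned into $d_\alpha$ cyclic subclasses. On the set $\Omega$ of all these subclasses there is a permutation $\sigma$ that permutes the subclasses of each $\alpha$ in one cycle. There are probability vectors $p^\omega$, $\omega\in\Omega$, with $\supp p^\omega=\omega$ and $(p^\omega)^\top H=(p^{\sigma\omega})^\top$.
\end{theorem}

We identify a recurrent class with the corresponding orbit of $\sigma$, and write $\omega\in\alpha$.

\section{Peripheral spectrum of the alternating scheme for regular splittings}\label{sec3}

\subsection{When $A$ is an irreducible singular $M$-matrix}\label{sub31}
In this subsection $A$ is an irreducible singular $M$-matrix. A positive diagonal similarity, applied to $A$ and to all its splittings, preserves signs and spectra. We may therefore assume $Ae=0$. The iteration matrix of every regular splitting is then stochastic. We fix $\pi>0$ with $\pi^\top A=0$.

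Let $A=M-N$ be a regular splitting and $T=M^{-1}N$. Let $R$ be the set of indices of the nonzero rows of $N$. It is nonempty because $A$ is singular. Let $\Gamma(u)$ be the support of row $u$ of $M^{-1}$. For $p\geq0$, put $q^\top=p^\top M^{-1}$ and $\tilde p^\top=p^\top T=q^\top N$. Then
\begin{equation}\label{cons}
q^\top A=p^\top-\tilde p^\top .
\end{equation}
This has the form of the conservation equation of Lov\'asz and Winkler \cite{LW} for a random walk started from $p$ and stopped at $\tilde p$. That interpretation suggests the first lemma.

\begin{lemma}\label{one}
With the above notation, the following hold.\\
$(a)$ If $v\in\supp q$, $v\to w$ and $w\notin\supp q$, then $w\in\supp\tilde p$.\\
$(b)$ $u\in\Gamma(u)$ for every $u$.\\
$(c)$ If $u\notin R$ and $u\to v$, then $\Gamma(v)\subseteq\Gamma(u)$.\\
$(d)$ If $T(u,w)>0$, there is a walk $u=u_0,\dots,u_s=w$ that meets $R\cap\Gamma(u)$ and has $u_0,\dots,u_{s-1}\in\Gamma(u)$.
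\end{lemma}

\begin{proof}
$(a)$ The hypotheses give $(q^\top A)_w<0$. Now use \eqref{cons}.

$(b)$ Take $p=e_u$ and suppose that $q_u=0$. Then $(q^\top A)_u\leq0$, so $\tilde p_u\geq1$ and hence $\tilde p=e_u$. Thus $q^\top A=0$, and $q$ is a multiple of $\pi$ with a zero entry. This gives $q=0$, which is impossible for a row of $M^{-1}$.

$(c)$ Row $u$ of $M$ equals row $u$ of $A$. Hence row $u$ of $MM^{-1}=I$ reads
$$A(u,u)\,e_u^\top M^{-1}=e_u^\top+\sum_{v\neq u}|A(u,v)|\,e_v^\top M^{-1}.$$

$(d)$ First let $u\in R$. If $w=u$, the walk of length zero will do, by $(b)$. Otherwise take $p=e_u$. Then $(q^\top A)_w<0$, so some $v\in\Gamma(u)$ has an arc to $w$. It remains to reach $v$ from $u$ inside $\Gamma(u)$. Let $Z$ be the set of vertices of $\Gamma(u)$ that cannot be so reached. Then $u\notin Z$, and no arc leads from $\Gamma(u)\setminus Z$ to $Z$. By \eqref{cons}, $q_Z^\top A_{ZZ}=-\tilde p_Z^\top\leq0$. Since $A_{ZZ}^{-1}\geq0$, we get $q_Z\leq0$, so $Z$ is empty.

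Now let $u\notin R$, and let $Z$ be the complement of $R$. The vector $y=Te_w$ satisfies $My=Ne_w$. Hence $(Ay)_Z=0$, that is, $y_Z=-A_{ZZ}^{-1}A_{ZR}\,y_R$. As $y_u>0$, there is a walk from $u$ through $Z$ to some $v\in R$ with $T(v,w)>0$. By $(b)$ and $(c)$, this walk lies in $\Gamma(u)$ and $\Gamma(v)\subseteq\Gamma(u)$. Append the walk from $v$ to $w$ given by the first case.
\end{proof}

Now consider $m$ regular splittings, and extend $M_i,N_i,T_i,R_i,\Gamma_i$ to all $i\geq1$ with period $m$. Apply Theorem \ref{stoch} to $\cH$. For $\omega\in\Omega$ and $i\geq1$, put
$$(p_i^\omega)^\top=(p^\omega)^\top T_1\cdots T_{i-1},\qquad (q_i^\omega)^\top=(p_i^\omega)^\top M_i^{-1},$$
$$P_i^\omega=\supp p_i^\omega,\qquad Q_i^\omega=\supp q_i^\omega=\bigcup_{u\in P_i^\omega}\Gamma_i(u),\qquad R_i^\omega=R_i\cap Q_i^\omega .$$
Since $(q_i^\omega)^\top N_i=(p_{i+1}^\omega)^\top\neq0$, each $R_i^\omega$ is nonempty. Moreover,
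\begin{equation}\label{shift}
P_{i+m}^\omega=P_i^{\sigma\omega},\qquad Q_{i+m}^\omega=Q_i^{\sigma\omega},\qquad R_{i+m}^\omega=R_i^{\sigma\omega}.
\end{equation}
The next lemma describes how these sets lie in the graph of $A$.

\begin{lemma}\label{sets}
$(i)$ For fixed $i$, the sets $P_i^\omega$ are pairwise disjoint, and so are the sets $R_i^\omega$. Hence $R_i^\omega\cap Q_i^{\eta}=\emptyset$ for $\omega\neq\eta$.\\
$(ii)$ For every vertex $v$ and every $\omega$, there is an $i$ with $v\in Q_i^\omega$.\\
$(iii)$ An arc that leaves $Q_i^\omega$ ends in $P_{i+1}^\omega$.\\
$(iv)$ $P_i^\omega\subseteq Q_i^\omega$, and a walk that starts in $P_i^\omega$ stays in $Q_i^\omega$ up to and including its first visit to $R_i$.
\end{lemma}

\begin{proof}
$(i)$ No $T_i$ has a zero row. So if $P_i^\omega$ meets $P_i^\eta$, the same is true for all larger indices. Taking an index congruent to $1$ modulo $m$ gives $\omega=\eta$. If $v\in R_i^\omega\cap R_i^\eta$, choose $w$ with $N_i(v,w)>0$. Then $w\in P_{i+1}^\omega\cap P_{i+1}^\eta$, so again $\omega=\eta$.

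$(ii)$ Let $\omega\in\alpha$. Summing \eqref{cons} over $1\leq i\leq md_\alpha$ shows that $\sum_i q_i^\omega$ is a left null vector of $A$. It is nonnegative and nonzero, so it is a positive multiple of $\pi$.

Parts $(iii)$ and $(iv)$ follow from Lemma \ref{one}$(a)$--$(c)$.
\end{proof}

We can now bound the number of recurrent classes.

\begin{lemma}\label{count}
The matrix $\cH$ has at most $2m-1$ recurrent classes.
\end{lemma}

\begin{proof}
We may assume that there are at least two. By Lemma \ref{sets}$(i)$, no $Q_i^\omega$ then contains all the vertices. Choose a walk $\xi_0,\xi_1,\dots$ of period $\tau$ that visits every vertex and has $\xi_\tau\in R_1$. For $1\leq i\leq m$, let $t_i^-$ be the last time $t\leq\tau$, and $t_i^+$ the first time $t\geq\tau$, at which $\xi_t\in R_i$. Since $t_1^-=t_1^+$, there are at most $2m-1$ pairs $(i,t_i^\pm)$. Say that a recurrent class $\alpha$ {\it owns} $(i,t)$ if $\xi_t\in R_i^\omega$ for some $\omega\in\alpha$. No pair has two owners. It suffices to show that every $\alpha$ owns one of these pairs.

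Choose $\omega\in\alpha$ and $i$ with $\xi_0\in Q_i^\omega$. Follow the walk, and increase $i$ by one whenever the walk leaves $Q_i^\omega$. By Lemma \ref{sets}$(iii)$ and $(iv)$, the current vertex always lies in the current set $Q_i^\omega$. At least one increase has occurred by time $\tau$. Let the last one occur at time $t\leq\tau$. For the resulting index $i$,
$$\xi_t\in P_i^\omega,\qquad \xi_t,\dots,\xi_\tau\in Q_i^\omega .$$
By \eqref{shift}, we may change $\omega$ within $\alpha$ so that $1\leq i\leq m$. If $t_i^-\geq t$, then $\alpha$ owns $(i,t_i^-)$. Otherwise $t_i^+$ is the first visit to $R_i$ from time $t$ on, and $\alpha$ owns $(i,t_i^+)$ by Lemma \ref{sets}$(iv)$.
\end{proof}

The following proof adapts Poincar\'e's observation that the orbits of a monotone circle map cannot overtake one another.

\begin{lemma}\label{period}
All recurrent classes of $\cH$ have the same period.
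\end{lemma}

\begin{proof}
Let $\alpha\neq\beta$ be recurrent classes, let $u_1\in\omega\in\alpha$, and suppose that $\cH^\ell(u_1,u_1)>0$ with $\ell\geq1$. We show that $d_\beta$ divides $\ell$. This gives $d_\beta\mid d_\alpha$, and the lemma follows by symmetry.

Choose vertices $u_i$ with $T_i(u_i,u_{i+1})>0$ and $u_{i+m\ell}=u_i$. Then $u_i\in P_i^\omega$. Join $u_i$ to $u_{i+1}$ by a walk as in Lemma \ref{one}$(d)$, making the same choice for $i$ and $i+m\ell$. Let $\tau$ be the total length of $m\ell$ consecutive walks. If $\tau=0$, then $u_1\in R_i^\omega$ for all $i$. This contradicts Lemma \ref{sets}$(i)$ and $(ii)$, applied to a member of $\beta$. So $\tau\geq1$, and the concatenation extends to a $\tau$-periodic walk $(\xi_t)_{t\in\mathbb Z}$. There are times $t_i\leq r_i\leq t_{i+1}$, with $r_{i+m\ell}=r_i+\tau$, such that
\begin{equation}\label{track}
\xi_{r_i}\in R_i^\omega,\qquad \xi_t\in Q_i^\omega\quad\text{for }t_i\leq t<t_{i+1}.
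\end{equation}

Call $s$ an {\it $i$-time} if $\xi_s\in R_i^\eta$ for some $\eta\in\beta$. This $\eta$ is unique, and we call it the {\it label} of $s$. By \eqref{shift}, the set of $i$-times depends only on $i$ modulo $m$. By \eqref{track}, there is no $i$-time in $[t_i,t_{i+1})\cup\{r_i\}$. For an $i$-time $s$ with label $\eta$, define
$$g_i(s)=\min\{t>s:\xi_t\notin Q_i^\eta\},\qquad f_i(s)=\min\{t\geq g_i(s):\xi_t\in R_{i+1}\}.$$
These minima exist because $\xi$ is periodic, $\xi_{r_i}\notin Q_i^\eta$ and $\xi_{r_{i+1}}\in R_{i+1}$. By Lemma \ref{sets}$(iii)$ and $(iv)$, $f_i(s)$ is an $(i+1)$-time with label $\eta$. Clearly $f_i(s+\tau)=f_i(s)+\tau$.

The map $f_i$ is nondecreasing. Indeed, let $s<s'$ be $i$-times. If their labels agree, then $g_i(s)\leq g_i(s')$. If they differ, then $g_i(s)\leq s'<g_i(s')$.

Next, if $s<r_i$, then $g_i(s)\leq r_i\leq r_{i+1}$, so $f_i(s)\leq r_{i+1}$. The inequality is strict, since $r_{i+1}$ is not an $(i+1)$-time. If $s>r_i$, then $s\geq t_{i+1}$. As $[t_{i+1},r_{i+1}]$ contains no $(i+1)$-time, we get $f_i(s)>r_{i+1}$. Hence $f_i$ maps the $i$-times in $(r_i,r_i+\tau)$ into $(r_{i+1},r_{i+1}+\tau)$.

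By Lemma \ref{sets}$(ii)$, $\xi_0\in Q_{h-1}^\eta$ for some $h\geq2$ and $\eta\in\beta$. The construction of $f_{h-1}$, applied with $s=0$ and this $\eta$, produces an $h$-time. By periodicity, the finite set of $h$-times in $(r_h,r_h+\tau)$ is nonempty. The map
$$s\mapsto (f_{h+m\ell-1}\circ\dots\circ f_h)(s)-\tau$$
is a nondecreasing map of this set into itself, so it has a fixed point $s$. If $\eta$ is the label of $s$, then $\xi_s=\xi_{s+\tau}$ lies both in $R_h^\eta$ and in $R_{h+m\ell}^\eta=R_h^{\sigma^\ell\eta}$. Thus $\sigma^\ell\eta=\eta$, and $d_\beta$ divides $\ell$.
\end{proof}

These lemmas give the first main result.

\begin{theorem}\label{main}
Let $A=M_i-N_i$, $1\leq i\leq m$, be regular splittings of an irreducible singular $M$-matrix. Then $\rho(\cH)=1$, the eigenvalues of $\cH$ of modulus one are semisimple, and
$$\chi_\cH(\lambda)=(\lambda^d-1)^k\qquad\text{for some } d\geq1\text{ and }1\leq k\leq2m-1.$$
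Moreover, $\dim\cN(G)=k-1$.
\end{theorem}

\begin{proof}
All but the last statement follows from Theorem \ref{stoch} and Lemmas \ref{count} and \ref{period}. Let $p$ be a probability vector with $p^\top\cH=p^\top$. Then $p^\top GA=0$ and $p^\top G\geq p^\top M_1^{-1}\neq0$, so $p^\top G$ is a positive multiple of $\pi^\top$. Hence $\cN(G)$ is orthogonal to $\pi$, and so lies in the range of $A$. Therefore $k=\dim\cN(GA)=1+\dim\cN(G)$.
\end{proof}

The next result shows that nothing more can be said about $d$ and $k$.

\begin{theorem}\label{sharp}
Let $m,d\geq1$ and $1\leq k\leq2m-1$. There is an irreducible singular $M$-matrix of order $mkd$ with $m$ regular splittings for which $\chi_\cH=(\lambda^d-1)^k$. If $k\leq m$, they can be taken to be $M$-splittings.
\end{theorem}

\begin{proof}
Read indices modulo $n=mkd$. Let $A=I-C$, where $e_u^\top C=e_{u+1}^\top$. For $1\leq i\leq m$, put
$$v_i=(i-1)k+\min\{k,m\}-1,\qquad w_i=ik,\qquad N_i=\sum_{j=0}^{kd-1}e_{v_i+jm}e_{w_i+jm}^\top,$$
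and $M_i=A+N_i$. The bound on $k$ gives $1\leq w_i-v_i\leq m$.

Given an integer $u$, let $j$ be the least integer with $v_i+jm\geq u$. Let $q$ be the sum of the vectors $e_t$ over $u\leq t<w_i+jm$. The only $t$ in this range congruent to $v_i$ modulo $m$ is $v_i+jm$. Hence
$$q^\top A=e_u^\top-e_{w_i+jm}^\top,\qquad q^\top N_i=e_{w_i+jm}^\top,\qquad q^\top M_i=e_u^\top.$$
So $M_i^{-1}$ exists and is nonnegative, and $e_u^\top T_i=e_{w_i+jm}^\top$. In particular, $e_{(i-1)k+jm}^\top T_i=e_{ik+jm}^\top$ for all $j$.

It follows that every row of $\cH$ has the form $e_{jm}^\top$, and that $e_{jm}^\top\cH=e_{(j+k)m}^\top$. Translation by $k$ modulo $kd$ has $k$ cycles of length $d$, so $\chi_\cH=(\lambda^d-1)^k$. If $k\leq m$, then $w_i=v_i+1$ and $N_i\leq C$, so $M_i$ is an $M$-matrix.
\end{proof}

For the three-step scheme, the two theorems read as follows.

\begin{corollary}\label{four}
For any three regular splittings $A=K-L=U-V=X-Y$ of an irreducible singular $M$-matrix of order $n$,
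$$\operatorname{rank}(K+X-A+YU^{-1}L)\geq n-4,$$
and equality is possible.
\end{corollary}

\begin{example}
Let $C$ be the cyclic shift of order $15$ and $A=I-C$. Obtain $Y$, $V$ and $L$ from $C^3$ by keeping the rows congruent to $2$, $1$ and $0$ modulo $3$, respectively, and setting the other rows to zero. This is the case $m=3$, $k=5$, $d=1$ of Theorem \ref{sharp}. For consistent \eqref{e1}, the scheme \eqref{three} converges from every $x^0$. However, $\operatorname{rank}W=11$, and the limits fill an affine space of dimension five, in which the solutions form only a line.
\end{example}

The following example shows that regularity cannot be weakened to weak regularity, even of both types. Here the conditions are $M^{-1}\geq0$, $M^{-1}N\geq0$ and $NM^{-1}\geq0$.

\begin{example}
Let $n\geq3$ be odd and $A=I-ee^\top/n$. If $\Pi$ is the permutation matrix of an $n$-cycle, then $I-\Pi+ee^\top$ is nonnegative and nonsingular. Taking it as $M^{-1}$ gives $M^{-1}N=NM^{-1}=\Pi$. The three $n$-cycles $\Pi$, $\Pi$ and $\Pi^{-2}$ give $\cH=I$, so the eigenvalue $1$ has multiplicity $n$.
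\end{example}

\subsection{When $A$ is an $M$-matrix with property $c$}
We now pass to the setting of \cite[Section 4.1]{SS}. A regular splitting need not respect the classes of $A$. For instance, if $A=0$, any permutation matrix can serve as $M$. The reduction to the irreducible case therefore needs an argument.

\begin{theorem}\label{red}
Let $A=M_i-N_i$, $1\leq i\leq m$, be regular splittings of a singular $M$-matrix with property $c$, and let $\nu=\dim\cN(A)$. Then $\rho(\cH)=1$, the eigenvalues of $\cH$ of modulus one are semisimple, and
\begin{equation}\label{prod}
\chi_\cH(\lambda)=\prod_{j=1}^{\nu}(\lambda^{d_j}-1)^{k_j},\qquad d_j\geq1,\quad 1\leq k_j\leq2m-1.
\end{equation}
Every polynomial of this form occurs for some such matrix and splittings.
\end{theorem}

\begin{proof}
The last statement follows from Theorem \ref{sharp} by taking direct sums. For the rest, write $A=M-N$ for any one of the splittings, and $T=M^{-1}N$.

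We first remove the nonsingular classes. Let $\Delta$ be the set of vertices reachable from a singular class, and $Z$ its complement. Then $A_{\Delta Z}=0$, and $A_{ZZ}$ is a nonsingular $M$-matrix. From $M^{-1}A=I-T$ we get $(M^{-1})_{\Delta Z}=-T_{\Delta Z}A_{ZZ}^{-1}\leq0$, so this block vanishes. Thus $M$ and $N$ are block triangular, and their diagonal blocks give regular splittings of $A_{ZZ}$ and $A_{\Delta\Delta}$. The positive vector $z=A_{ZZ}^{-1}e$ satisfies $T_{ZZ}z=z-M_{ZZ}^{-1}e<z$ for each splitting, so $\rho(\cH_{ZZ})<1$. Deleting $Z$ therefore changes neither the eigenvalues of modulus at least one nor their Jordan structure.

After this deletion, let $\Delta$ be the union of the singular classes and $Z$ its complement. By Theorem \ref{propc}, $A_{Z\Delta}=0$. From $AM^{-1}=I-NM^{-1}$ we get $(M^{-1})_{Z\Delta}=-A_{ZZ}^{-1}(NM^{-1})_{Z\Delta}\leq0$. So this $Z$ can be deleted in the same way.

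Now $A$ is a direct sum of $\nu$ irreducible singular $M$-matrices. Normalize so that $Ae=0$, and choose $\pi>0$ with $\pi^\top A=0$. For each class $J$ we have $Te_J=e_J$. Hence $T$ is block diagonal with stochastic blocks. The left null vectors of $A$ show likewise that $NM^{-1}$ is block diagonal. By Theorem \ref{main}, it suffices to prove that each $T_{JJ}$ is the iteration matrix of some regular splitting of $A_{JJ}$.

Suppose first that $M^{-1}(v,v)>0$ for all $v\in J$. For $v\in J$ and $w\notin J$,
$$0=T(v,w)\geq M^{-1}(v,v)N(v,w),\qquad 0=(NM^{-1})(w,v)\geq N(w,v)M^{-1}(v,v).$$
So $M_{JJ}$ is a direct summand of $M$, and $A_{JJ}=M_{JJ}-N_{JJ}$ is the required splitting.

Suppose next that $M^{-1}(v,v)=0$ for some $v\in J$. Then $T(v,v)=1-(M^{-1}A)(v,v)\geq1$, so $e_v^\top T=e_v^\top$. The matrix $I-T=M^{-1}A$ has nullity $\nu$, and each of its $\nu$ blocks is singular. Hence $e_v^\top$ spans the left fixed vectors of $T_{JJ}$. Since $\pi^\top N=\pi^\top M$ is a left fixed vector of $T$, it vanishes on $J\setminus\{v\}$. The corresponding columns of $N$, and so those of $T$, are zero. Thus $T_{JJ}=ee_v^\top$. This is the iteration matrix of the $M$-splitting $A_{JJ}=(A_{JJ}+e_ve_v^\top)-e_ve_v^\top$, because $(A_{JJ}+e_ve_v^\top)e=e_v$.
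\end{proof}

If $x^*$ solves \eqref{e1}, then \eqref{mstep} gives $x^j-x^*=\cH^j(x^0-x^*)$. So the scheme converges from every $x^0$ exactly when all the $d_j$ in \eqref{prod} equal $1$. All its fixed points solve \eqref{e1} exactly when all the $k_j$ equal $1$.

\section{Semiconvergence of the alternating scheme}\label{sec4}
In this section $A$ is again an irreducible singular $M$-matrix. The proofs use the normalization and the notation of Subsection \ref{sub31}.

\subsection{When $A$ has a symmetric zero pattern}
Suppose that $A(u,v)\neq0$ if and only if $A(v,u)\neq0$, so that every walk can be reversed. We first describe the splittings that will turn out to be the only exceptions.

\begin{definition}
Let $E$ and $F$ be disjoint nonempty sets of vertices. Let $D=E\cup F$, let $Z$ be its possibly empty complement, and put $\widehat A=A_{DD}-A_{DZ}A_{ZZ}^{-1}A_{ZD}$. The {\it Schur--Jacobi splitting} determined by $\{E,F\}$ is $A=M-N$, where
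$$N_{EF}=-\widehat A_{EF},\qquad N_{FE}=-\widehat A_{FE},$$
and all other entries of $N$ are zero.
\end{definition}

When $Z$ is empty, this is the block Jacobi splitting with two blocks.

\begin{theorem}\label{sym}
Let $A=M_i-N_i$, $1\leq i\leq m$, be regular splittings of an irreducible singular $M$-matrix with a symmetric zero pattern. Then $\chi_\cH=\lambda-1$, unless all $m$ splittings are equal to one Schur--Jacobi splitting. Conversely, every Schur--Jacobi splitting of $A$ is regular, and its iteration matrix has peripheral polynomial $\lambda^2-1$.
\end{theorem}

\begin{proof}
Assume that $\chi_\cH\neq\lambda-1$, that is, $|\Omega|\geq2$. Put $P_i=\bigcup_\omega P_i^\omega$, and say that the vertices of $P_i^\omega$ have {\it $i$-label} $\omega$. An {\it $i$-link} is a walk whose two ends lie in $P_i$ and have different $i$-labels. An {\it $i$-bridge} is an $i$-link none of whose proper subwalks is an $i$-link. Subwalks consist of consecutive vertices. Links exist by irreducibility, and every $i$-link contains an $i$-bridge.

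\smallskip
{\it Step 1: the bridges do not depend on $i$.} Let $w_0,\dots,w_s$ be an $i$-link with $w_0\in P_i^\omega$ and $w_s\in P_i^\eta$. It meets $R_i$. Otherwise we could prolong it until it first meets $R_i$, and Lemma \ref{sets}$(iv)$, applied at $w_0$ and at $w_s$, would give a vertex of $R_i^\omega\cap R_i^\eta$.

Let $a$ and $c$ be the first and last positions at which the link is in $R_i$. Apply Lemma \ref{sets}$(iv)$ to the link and to its reverse. This gives $w_a\in R_i^\omega$ and $w_c\in R_i^\eta$. Hence $a<c$, $w_c\notin Q_i^\omega$ and $w_a\notin Q_i^\eta$. Put
$$c'=\min\{t>a:w_t\notin Q_i^\omega\},\qquad a'=\max\{t<c:w_t\notin Q_i^\eta\}.$$
Then $a<c'\leq c$ and $a\leq a'<c$. By Lemma \ref{sets}$(iii)$, $w_{c'}\in P_{i+1}^\omega$ and $w_{a'}\in P_{i+1}^\eta$. So the subwalk between the positions $a'$ and $c'$ is an $(i+1)$-link. If it is the whole walk, then $a'=a=0$ and $c'=c=s$, and therefore
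\begin{equation}\label{swap}
w_0\in R_i^\omega\cap P_{i+1}^\eta,\qquad w_s\in R_i^\eta\cap P_{i+1}^\omega .
\end{equation}

By \eqref{shift}, the $(i+m)$-links are the $i$-links. Repeating the construction thus shows that every $j$-link contains an $i$-link, for all $i$ and $j$. Consequently, no proper subwalk of an $i$-bridge is a $j$-link. It follows that an $i$-bridge satisfies \eqref{swap} and is an $(i+1)$-bridge. By periodicity, the set of bridges is the same for all $i$.

\smallskip
{\it Step 2: the sets $P_i^\omega$.} Let $D$ be the set of ends of bridges. By \eqref{swap}, $D\subseteq P_i\cap R_i$ for every $i$, and the ends of a bridge exchange their labels when $i$ increases by one. So the $i$-label of a vertex $v\in D$ takes only two values. By Lemma \ref{sets}$(i)$, $v$ lies in $Q_i^\omega$ only if $\omega$ is its $i$-label. Lemma \ref{sets}$(ii)$ now gives $|\Omega|=2$, say $\Omega=\{\omega,\eta\}$.

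We claim that $u\in D$ and $T_i(u,w)>0$ imply $w\in D$. Let $u$ have $i$-label $\omega$, say. Then $u\in P_{i+1}^\eta$ and $w\in P_{i+1}^\omega$. The walk from $u$ to $w$ given by Lemma \ref{one}$(d)$ is therefore an $(i+1)$-link, and contains a bridge. One end of that bridge lies in $R_i^\eta$, and hence outside $Q_i^\omega$. Every vertex of the walk before the last lies in $\Gamma_i(u)\subseteq Q_i^\omega$. So that end is $w$, and the claim follows.

Thus no arc of the graph of $\cH$ leaves $D$. The set $D$ lies in $P_1$, the union of the recurrent classes, and meets each of them. So $D=P_1$. The claim and induction give $D=P_i$ for all $i$. Put $E=P_1^\omega$ and $F=P_1^\eta$. Then $(P_i^\omega,P_i^\eta)$ equals $(E,F)$ for odd $i$ and $(F,E)$ for even $i$.

\smallskip
{\it Step 3: $E$ and $F$ determine each splitting.} Fix $i$ and drop it from the notation. Write $Q^E=\bigcup_{u\in E}\Gamma(u)$ and $Q^F=\bigcup_{u\in F}\Gamma(u)$. These are the two sets $Q_i^\omega$ and $Q_i^\eta$. Since $D\subseteq R$, Lemma \ref{sets}$(i)$ gives $Q^E\cap F=Q^F\cap E=\emptyset$. In other words,
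\begin{equation}\label{bd}
(M^{-1})_{EF}=0,\qquad (M^{-1})_{FE}=0 .
\end{equation}
From $q_i^\top N=p_{i+1}^\top$, the rows of $N$ indexed by $Q^E$ are supported in $F$, and those indexed by $Q^F$ are supported in $E$.

Let $Z$ be the complement of $D$, and let $J$ be a connected component of the graph induced on $Z$. We show that the rows of $N$ indexed by $J$ vanish. By Lemma \ref{sets}$(iii)$, an arc can leave $Q^E$ only into $F$. So $J\subseteq Q^E$ if $J$ is adjacent to $E$. Likewise $J\subseteq Q^F$ if $J$ is adjacent to $F$. If $J$ is adjacent to both, its rows are supported in $E\cap F=\emptyset$.

Otherwise $J$ is adjacent to exactly one of them, say $E$. Let $x=Te_F$. Then $x\leq e$, with $x=1$ on $E$ and $x=0$ on $F$. Also $Ax=N(e_F-x)$. The rows of this identity indexed by $J$ read
$$A_{JJ}(x-e)_J=(Ne)_J .$$
Since $A_{JJ}^{-1}\geq0$, we get $(x-e)_J\geq0$. Hence $(x-e)_J=0$ and $(Ne)_J=0$, as required.

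So $N$ vanishes outside the blocks $N_{EF}$ and $N_{FE}$. The Schur complement of $M_{ZZ}=A_{ZZ}$ in $M$ is then $\widehat A+N_{DD}$. It is the inverse of $(M^{-1})_{DD}$, so it is block diagonal by \eqref{bd}. Hence $N_{EF}=-\widehat A_{EF}$ and $N_{FE}=-\widehat A_{FE}$. Every one of the $m$ splittings is therefore the Schur--Jacobi splitting determined by $\{E,F\}$.

\smallskip
{\it Step 4: the converse.} Let $E$ and $F$ be any disjoint nonempty sets. The matrix $\widehat A$ has nonpositive off-diagonal entries, and $\widehat Ae=0$. An off-diagonal entry $\widehat A(u,v)$ is negative exactly when some walk from $u$ to $v$ has its interior in $Z$. So $\widehat A$ is an irreducible singular $M$-matrix; see also \cite{Mey}. Hence $N\geq0$, and $\widehat M=\widehat A_{EE}\oplus\widehat A_{FF}$ has a nonnegative inverse. With the blocks ordered as $D,Z$,
$$M^{-1}=\begin{bmatrix}0&0\\0&A_{ZZ}^{-1}\end{bmatrix}+\begin{bmatrix}I\\-A_{ZZ}^{-1}A_{ZD}\end{bmatrix}\widehat M^{-1}\begin{bmatrix}I&-A_{DZ}A_{ZZ}^{-1}\end{bmatrix}\geq0 .$$
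The columns of $T$ outside $D$ vanish, and $T_{DD}=\widehat M^{-1}N_{DD}$ is stochastic with zero diagonal blocks. So $-1$ is an eigenvalue of $T$. Step 2 with $m=1$ shows that $\chi_T$ has degree two. Hence $\chi_T=\lambda^2-1$.
\end{proof}

For the three-step scheme, the first hypothesis of \cite{SS} thus holds automatically, and the second can be dropped apart from one explicit case.

\begin{corollary}\label{symthree}
Let $A=K-L=U-V=X-Y$ be regular splittings of an irreducible singular $M$-matrix with a symmetric zero pattern. Then $K+X-A+YU^{-1}L$ is nonsingular. For consistent \eqref{e1}, the scheme \eqref{three} converges to a solution from every $x^0$, unless $K=U=X$ and this is a Schur--Jacobi splitting.
\end{corollary}

\begin{proof}
In the exceptional case $\cH=T^3$, so $\chi_\cH=\lambda^2-1$. In all other cases $\chi_\cH=\lambda-1$. Either way $k=1$ in Theorem \ref{main}, so $G$ and $W$ are nonsingular.
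\end{proof}

\begin{example}
The reflecting random walk considered in \cite[Section 4.1]{SS} gives an irreducible tridiagonal singular $M$-matrix. It is treated there with three damped Jacobi splittings. For $n\geq4$, take instead the two-block Jacobi splittings obtained by cutting the path at three different edges. Each has the eigenvalue $-1$, so none is semiconvergent on its own. The matrix $\cH$ has at most two nonzero columns, so its diagonal is not positive. Nevertheless, by Corollary \ref{symthree}, the three-step scheme converges to a solution, in any order of the splittings.
\end{example}

Theorem \ref{sym} holds for every $m$. Combining it with the zero-pattern argument of Wolfowitz \cite{Wol}, we can also treat schedules that are not periodic.

\begin{corollary}\label{switch}
Let $A=M_i-N_i$, $1\leq i\leq m$, be distinct regular splittings of an irreducible singular $M$-matrix with a symmetric zero pattern, and let \eqref{e1} be consistent. If the sequence $i_1,i_2,\dots$ in $\{1,\dots,m\}$ is not eventually constant, then
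$$x^{j}=T_{i_j}x^{j-1}+M_{i_j}^{-1}b$$
converges to a solution of \eqref{e1} from every $x^0$.
\end{corollary}

\begin{proof}
Let $x^*$ be a solution. At each step the error $x^j-x^*$ is multiplied by a stochastic matrix, so its largest entry does not increase and its smallest entry does not decrease. It suffices to show that their difference tends to zero, since the error then tends to a multiple of $e$.

First consider one iteration matrix $T=M^{-1}N$. It has a single recurrent class $J$. The left fixed vector $\pi^\top N$ is supported on $J$, so the columns of $T$ outside $J$ vanish. Along each residue class of exponents modulo the period, an entry of the powers of $T_{JJ}$ is either always zero or has a positive limit. Hence the positive entries of all powers of $T$ have a positive lower bound.

Cut the schedule into consecutive blocks of the form $i,\dots,i,i'$ with $i'\neq i$. Let $S_1,S_2,\dots$ be the corresponding matrices $T_{i'}T_i^r$. Their positive entries are at least some $\varepsilon>0$. By Theorem \ref{sym}, every nonempty product $S$ of these matrices has $\chi_S=\lambda-1$. So its powers tend to a stochastic matrix of rank one, and some power has a positive column.

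Let $h=2^{n^2}$ and $t\geq0$. Among the products $\Pi_a=S_{t+a}\cdots S_{t+1}$, $0\leq a\leq h$, two have the same zero pattern, say $\Pi_a$ and $S\Pi_a$. Then $\Pi_a$ has the pattern of $S^r\Pi_a$ for all $r$, so it has a positive column. Hence so does $\Pi_h$, and the entries of that column are at least $\varepsilon^h$. Every $h$ consecutive blocks therefore multiply the difference between the extreme entries of the error by at most $1-\varepsilon^h$.
\end{proof}

\subsection{When the splittings are $M$-splittings}
We return to an arbitrary zero pattern. For $M$-splittings, which include the point and block Jacobi and Gauss--Seidel splittings, the bound on $k$ improves. In addition, one positive diagonal entry of $\cH$ can replace the positive diagonal assumed in \cite{SS}, even if that entry lies outside the recurrent classes.

\begin{theorem}\label{msplit}
Let $A=M_i-N_i$, $1\leq i\leq m$, be $M$-splittings of an irreducible singular $M$-matrix, and let $\chi_\cH=(\lambda^d-1)^k$. Then:\\
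$(i)$ $k\leq m$, and $k\leq m-1$ unless all the splittings are equal;\\
$(ii)$ $\operatorname{tr}\cH^\ell=0$ whenever $d$ does not divide $\ell$. In particular, $\cH$ is semiconvergent if it has a positive diagonal entry.
\end{theorem}

\begin{proof}
After multiplying $A$ and its splittings by a small positive number, we have $B_i=I-M_i\geq0$. The matrix $B=I-A=B_i+N_i$ does not depend on $i$. Since $q_i^\top=p_i^\top+q_i^\top B_i$ and $q_i^\top N_i=p_{i+1}^\top$, every $u\in Q_i^\omega$ satisfies
\begin{equation}\label{moves}
B_i(u,v)>0\ \Rightarrow\ v\in Q_i^\omega,\qquad N_i(u,v)>0\ \Rightarrow\ v\in Q_{i+1}^\omega .
\end{equation}
Here $u=v$ is allowed. As $M_i^{-1}=\sum_jB_i^j$, it follows that $\Gamma_i(u)\subseteq Q_i^\omega$. The set $\Gamma_i(u)$ meets $R_i$, because row $u$ of $T_i$ is nonzero. By Lemma \ref{sets}$(i)$, the sets $Q_i^\omega$ are therefore pairwise disjoint for fixed $i$.

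$(i)$ Say that a recurrent class $\alpha$ {\it occupies} the residue $i$ modulo $m$ at $v$ if $v\in Q_i^\omega$ for some $\omega\in\alpha$. At each vertex, every class occupies a residue, and no two classes occupy the same one. So $k\leq m$.

Suppose that $k=m\geq2$. Then occupation is a bijection between classes and residues at every vertex. Let $B(u,v)>0$. By \eqref{moves}, $B_i(u,v)$ and $N_i(u,v)$ are not both positive, since one class would then occupy two residues at $v$. Nor are $N_i(u,v)$ and $B_{i+1}(u,v)$ both positive, since two classes would then occupy the same residue at $v$. Hence either $N_i(u,v)=0$ for all $i$, or $N_i(u,v)=B(u,v)$ for all $i$. As $0\leq N_i\leq B$, the splittings are equal.

$(ii)$ Let $\cH^\ell(u,u)>0$, and expand each factor as $T_i=\sum_jB_i^jN_i$. We obtain vertices $u=\xi_0,\dots,\xi_\tau=u$ and indices $1=i_0,\dots,i_\tau=1+m\ell$ with the following property. For each $t$, either $i_{t+1}=i_t$ and $B_{i_t}(\xi_t,\xi_{t+1})>0$, or $i_{t+1}=i_t+1$ and $N_{i_t}(\xi_t,\xi_{t+1})>0$.

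For every $i$, at least one of $B_i(\xi_t,\xi_{t+1})$ and $N_i(\xi_t,\xi_{t+1})$ is positive. Choose a positive one, and put $\varphi_t(i)=i$ or $\varphi_t(i)=i+1$ accordingly. Make these choices with period $m$ in $i$, and so that $\varphi_t(i_t)=i_{t+1}$. Each $\varphi_t$ is nondecreasing. Thus
$$\Phi(i)=(\varphi_{\tau-1}\circ\dots\circ\varphi_0)(i)-m\ell$$
is nondecreasing and fixes $1$ and $m+1$. By \eqref{moves} and \eqref{shift}, $u\in Q_i^\omega$ implies $u\in Q_{\Phi(i)}^{\sigma^\ell\omega}$. So $\Phi$ maps the nonempty set $\{1\leq i\leq m+1:u\in\bigcup_\omega Q_i^\omega\}$ into itself, and has a fixed point $i$ there. Then $u\in Q_i^\omega\cap Q_i^{\sigma^\ell\omega}$ for some $\omega$. Hence $\sigma^\ell\omega=\omega$, and $d$ divides $\ell$.
\end{proof}

Together with the last statement of Theorem \ref{main}, this gives the following two-step and three-step cases.

\begin{corollary}
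Let $A$ be an irreducible singular $M$-matrix. For two different $M$-splittings $A=U-V=X-Y$, the matrix $U+X-A$ is nonsingular. For three $M$-splittings $A=K-L=U-V=X-Y$ that are not all equal, $K+X-A+YU^{-1}L$ has nullity at most one.
\end{corollary}

\section{Conclusion}
Theorems \ref{main}, \ref{sharp} and \ref{red} list all the peripheral spectra that $m$ regular splittings of a singular $M$-matrix with property $c$ can produce. For an irreducible matrix, the fixed points of the three-step scheme exceed the solution set by at most four dimensions, and all recurrent classes oscillate with one common period. If the zero pattern is also symmetric, Theorem \ref{sym} and Corollary \ref{switch} show that alternation itself forces convergence to a solution, with no damping and no nonsingularity hypothesis. For $M$-splittings of an irreducible singular $M$-matrix, Theorem \ref{msplit} reduces the usual diagonal condition to a single entry. These results decide how the schemes can fail to converge. They do not compare their rates of convergence.

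\end{document}
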